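# Flat beams from perfect arrays: a cube-root limit when side and alphabet size are powers of one prime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FALP framework for millimeter wave beam alignment trains a planar array with circulant shifts of a perfect array. A perfect array has equal gain at all points of the discrete Fourier transform (DFT) grid, and it can be binary. In this paper, we ask whether its gain can also be nearly constant between the grid points. Let the side $N$ and the number of phases $R$ be powers of the same prime. We prove that every perfect array with $N\ge CR^3$ has mean-square ripple at least $c$, for absolute constants $C,c>0$ that we do not compute. We also prove that perfect binary arrays of side $2^a3^b$, which covers all known square sizes, have bounded merit factor. The exponent $3$ cannot be lowered uniformly over primes: for $N=p^3$, we construct perfect arrays with $p$ phases and ripple $O(p^{-1}\log^2p)$. This rate is optimal up to the logarithms. For $N=4^k$, the resolution needed for vanishing ripple lies between $\frac13\log_2N-O(1)$ and $\frac12\log_2N$ bits.

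## I. Introduction

Compressive beam alignment probes a channel with a few wide beams. In the FALP framework of Myers, Mezghani and Heath [1], these beams are circulant shifts of one $N\times N$ base matrix. The recovery bound in [1] is smallest when the base matrix is a perfect array, i.e., when its 2D-DFT has constant magnitude. Zadoff-Chu designs achieve this with a number of phase bits that is logarithmic in $N$. The main point of [1] is that one bit is enough, because perfect binary arrays of unbounded size exist [2]. The known square ones have sides of the form $2^a3^b$ [3].

Propagation paths, however, need not lie on the DFT grid. An ideal base matrix would be perfect and would also have nearly constant gain between the grid points. With enough phases, both properties can be achieved. An outer product of Frank sequences is perfect, uses $\sqrt N$ phases, and has a merit factor of order $\sqrt N$ [4].

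With one bit, each property can be achieved separately. The second follows from the recently announced ultraflat polynomials with coefficients $\pm1$ [5]. It is therefore natural to look for binary arrays with both. Earlier work evaluated particular nearly perfect families. The best rotations of Legendre sequences have asymptotic merit factor $6$ [6], and those of two related families of arrays have $36/13$ [7]. These calculations use explicit formulas for the entries. To our knowledge, no bound independent of $N$ was known for the merit factor of all perfect binary arrays of side $2^k$.

We show that the two properties conflict at low resolution. Our contributions are the following.

- When $N$ and the number of phases $R$ are powers of one prime, we prove that a perfect array with small mean-square ripple needs $R=\Omega(N^{1/3})$. Small worst-case ripple needs $R=\Omega(N^{1/2})$. The logarithmic resolution that FALP avoids on the grid is thus necessary off the grid.
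- When the prime factors of $NR$ lie in a fixed finite set, we prove the weaker bound $R=\Omega(N^{1/6})$. It follows that perfect binary arrays of side $2^a3^b$ have bounded merit factor.
- For $N=p^3$ with $p$ prime, we construct perfect arrays with $N^{1/3}$ phases whose ripple tends to zero under every circulant shift. This improves on the $N^{1/2}$ phases of the Frank design and matches our lower bound.
- Using [5], we show that one bit gives vanishing ripple for all shifts if the array is only required to be asymptotically perfect.

The lower bounds combine three earlier ideas: the Galois-theoretic method of Turyn [8] and B. Schmidt [9], the slow variation of the phase of flat polynomials studied by Saffari and Erdélyi [10], and the polynomial test of Eisner and Tao [11]. Perfect $p^3\times p^3$ arrays with $p$ phases were already known to exist [12]. Our array uses the interleaving scheme in [13, Construction 4.6], which descends from [2]. The new parts are the choice of its components and the off-grid estimate.

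Section II defines the model. Sections III and IV state the lower bounds and the constructions. Section V lists what remains open, and Section VI contains the proofs.

**Notation:** We write $e(x)=\exp(2\pi\mathsf jx)$, $\mathcal I_N=\{0,\dots,N-1\}$ and $\mathbb Z_N=\mathbb Z/N\mathbb Z$. The distance from $x$ to the nearest integer is $\|x\|$. The coordinate vectors of the plane are $\mathbf u_1,\mathbf u_2$. The symbol $\mathbb E$ denotes a uniform average, and $\Delta_h\phi(x)=\phi(x+h)-\phi(x)$. A map into $\mathbb R/\mathbb Z$ is a polynomial of degree at most $d$ if any $d+1$ differences annihilate it. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. System and channel model

### A. System model

The transmitter has an $N\times N$ array with $N\geq2$. Each phase shifter has $R\ge2$ equally spaced settings, so $q$ bits correspond to $R=2^q$. A phase shift matrix is $\mathbf P=f/N$, where $f(x)$ is an $R$th root of unity for each $x\in\mathcal I_N^2$. Its beam pattern is

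$$G(\xi)=\frac1N\sum_{x\in\mathcal I_N^2}f(x)\,e(-x\cdot\xi/N),\qquad \xi\in\mathbb R^2. \tag{1}$$

The pattern has period $N$ in each coordinate, and $\mathbb E|G|^2=1$. Its magnitudes on $\mathbb Z_N^2$ are those of the spectral mask in [1], whose extreme values are $Z_{\min}$ and $Z_{\max}$. The matrix is *perfect* if $|G(\xi)|=1$ for all $\xi\in\mathbb Z^2$. Circulant shifts of a perfect array are perfect.

### B. Channel model

Consider one path of unit gain with beamspace angles $2\pi\xi/N$. The noiseless measurement under $\mathbf P$ has magnitude $|G(\xi)|$. We take $\xi$ uniform on the full beamspace $[0,N)^2$, and define the mean-square and worst-case ripple as

$$\rho=\mathbb E\,(|G|-1)^2,\qquad \rho_\infty=\sup_\xi\big||G(\xi)|-1\big|.$$

The merit factor $\mathrm{MF}$ is the reciprocal of the aperiodic sidelobe energy of $\mathbf P$. It satisfies

$$\rho\le \mathrm{MF}^{-1}=\mathbb E\,(|G|^2-1)^2\le(1+\sup|G|)^2\rho. \tag{2}$$

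Ripple also implies a loss of received power. Since $\mathbb E(1-|G|)=\rho/2$ and $1-|G|\le1$, we have $|G|\le1-\rho/4$ with probability at least $\rho/4$.

## III. Off-grid limits of perfect arrays

In this section, we explain why perfection and flatness conflict, and then state the bounds.

### A. Two constraints on the spectral phase

A flat pattern looks locally like a plane wave. Its phase is therefore nearly linear across neighboring grid points. A perfect array over a small alphabet obeys a second constraint, which comes from Galois symmetry. For a suitable multiple $m$ of $R$, its phase is exactly linear along each modular ray $s\mapsto(1+ms)\xi$.

We show that these constraints force the phase to be essentially quadratic on residue classes modulo $2m$. Such a quadratic phase has $O(m^2)$ Fourier coefficients, so some coefficient has size $\Omega(1/m)$. Constant-modulus antenna weights allow only coefficients of size $O(m^2/N)$. The two estimates are compatible only if $N=O(m^3)$.

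### B. Conditions on the phase resolution

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $N$ and $R$ be powers of the same prime $p$, and let $\mathbf P$ be a perfect $N\times N$ array with $R$ phases.*

*(a) If $N\ge CR^3$, then $\rho\ge c$.*

*(b) If $N\ge CR^2$, then $\rho_\infty\ge c$.*

*(c) If $R=p\ge C$ and $N=p^3$, then $\rho\ge c/p$.*

*Proof.* See Section VI-C.

The theorem applies to every circulant shift, and hence to every training slot of FALP. For $N=2^n$, part (a) shows that vanishing ripple requires at least $n/3-O(1)$ bits. The next result covers the sides $3\cdot2^k$, which are also used in [1].

**Theorem 2.** *For every finite set of primes $\mathcal S$, there is a constant $C_{\mathcal S}$ with the following property. If all prime factors of $NR$ lie in $\mathcal S$ and $N\ge C_{\mathcal S}R^6$, then every perfect $N\times N$ array with $R$ phases has $\rho\ge c$, where $c>0$ is absolute. In particular, the merit factors of all perfect binary arrays of side $2^a3^b\ge2$ are bounded by one absolute constant.*

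*Proof.* See Section VI-C.

## IV. Flat beams with few phases

### A. A perfect array at the cube-root limit

Let $p$ be prime and $N=p^3$. Write an antenna index as $x=\kappa+pX$, with $\kappa\in\mathcal I_p^2$ and $X\in\mathcal I_{p^2}^2$. Define

$$f(\kappa+pX)=e\!\left(\frac{\lfloor\kappa\cdot X/p\rfloor+\Gamma_\kappa(X)}p\right),\qquad
\Gamma_\kappa(X)=\begin{cases}\kappa_2^{-2}X_1(\kappa\cdot X),&\kappa_2\ne0,\\ X_1X_2,&\kappa_2=0,\end{cases} \tag{3}$$

where the inverse is taken modulo $p$. The factor $\kappa_2^{-2}$ is not needed for perfection. It makes the spectrum close to a plane wave on each $p\times p$ block of the grid.

**Theorem 3.** *For every prime $p$, the array (3) is perfect and has $p$ phases. Each of its circulant shifts satisfies*

$$\rho=O(p^{-1}\log^2p),\qquad \mathrm{MF}=\Omega(p/\log^6p).$$

*Proof.* See Section VI-D.

Thus $R^3$ in Theorem 1(a) cannot be replaced by a smaller power of $R$. By Theorem 1(c), the ripple of (3) is optimal for its size and alphabet up to a factor $O(\log^2p)$.

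### B. Relaxing exact perfection

The preprint [5] states that, for every $\varepsilon>0$ and all large $N$, some polynomial with $N$ consecutive coefficients $\pm1$ has modulus between $(1-\varepsilon)\sqrt N$ and $(1+\varepsilon)\sqrt N$ on the unit circle. This supplies the hypothesis of the next theorem. Theorems 1–3 do not depend on it.

**Theorem 4.** *Let $\mathbf v_N\in\{\pm1\}^N$ be coefficient vectors of polynomials with modulus $(1+o(1))\sqrt N$ uniformly on the unit circle. Then $\mathbf P=\mathbf v_N\mathbf v_N^T/N$ has $Z_{\min},Z_{\max}\to1$, and the largest ripple $\rho$ among its circulant shifts tends to zero.*

*Proof.* See Section VI-E.

These one-bit matrices asymptotically attain the recovery bound of [1] and are flat in every slot. The obstruction in Section III is therefore caused by requiring $Z_{\min}=Z_{\max}$ exactly.

## V. Conclusions and future work

When the side and the alphabet size are powers of one prime, a perfect array with a flat beam needs $\Omega(N^{1/3})$ phases. This order is attained for $N=p^3$.

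Two questions remain. First, our construction lets $p$ grow. For $q$-bit phase shifters and $N=4^k$, we have not closed the gap between $\frac13\log_2N-O(1)$ bits and the $\frac12\log_2N$ bits of the Frank design. Second, the proof uses compactness and gives no numerical value for $c$. It does not quantify the loss at a practical size such as $N=32$.

## VI. Proof of Theorems

### A. Two lemmas

Let $w(y)=(1+|y|)^{-3}$ on $\mathbb R^2$.

**Lemma 1.** *For all $\varepsilon,T>0$, there is $\gamma>0$ with the following property. Let $g$ be a finite linear combination of functions $e(\theta\cdot y)$ with $\theta\in[-1,1]^2$. If $\int(|g|-1)^2w\le\gamma$, then $g$ is within $\varepsilon$ of a unimodular plane wave $e(b+\theta\cdot y)$ on $|y|\le T$.*

*Proof.* Otherwise there are counterexamples $g_n$ whose integrals tend to zero. They are bounded in $L^2(w)$. Choose $\chi$ whose Fourier transform is smooth, compactly supported and equal to $1$ on $[-1,1]^2$. Then

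$$g_n(z)=\int g_n(y)\chi(z-y)\,dy,\qquad z\in\mathbb C^2.$$

The Paley-Wiener bound gives $|\chi(z)|\le K\exp(K|\mathrm{Im}\,z|)\,w(\mathrm{Re}\,z)$ for a constant $K$. By Cauchy-Schwarz, $|g_n(z)|\le K'\exp(K'|z|)$ with $K'$ independent of $n$.

By Montel's theorem, a subsequence converges locally uniformly to an entire function $g$ with the same bound and with $|g|=1$ on $\mathbb R^2$. The identity $g(z)\overline{g(\bar z)}=1$ extends to $\mathbb C^2$. Hence $g=\exp h$, with $h$ entire and $\mathrm{Re}\,h\le K''(1+|z|)$. The Borel-Carathéodory inequality shows that $h$ is affine. So $g$ is a plane wave, a contradiction. ∎

We call a positive integer $m$ *admissible* if:

1. $m$ is a multiple of $4$ and of $R$, and $N$ divides $m^6$.
2. For each prime $r\mid N$, every integer congruent to $1$ modulo $m$ is congruent to a power of $r$ modulo the largest divisor of $mN$ coprime to $r$.

We use the following standard fact, obtained by lifting the exponent and the Chinese remainder theorem.

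**(F)** Let $d$ be odd or divisible by $4$, let $u$ be coprime to $d$, and let every prime factor of $L$ divide $d$. Then the powers of $1+du$ cover all residues modulo $dL$ that are congruent to $1$ modulo $d$.

**Lemma 2.** *Let $\mathbf P$ be perfect and $m$ admissible. Write $G=e(\phi)$ on $\mathbb Z_N^2$. There is $\lambda:\mathbb Z_N^2\to\mathbb R/\mathbb Z$ such that*

$$\phi((1+ms)\xi)=\phi(\xi)+s\lambda(\xi)\qquad\text{for all }\xi\in\mathbb Z_N^2,\ s\in\mathbb Z. \tag{4}$$

*Proof.* This is a form of field descent [9]. Put $L=mN$ and $\zeta=e(1/L)$, and let $\sigma$ be the automorphism $\zeta\mapsto\zeta^{1+m}$. The number $Y=NG(\xi)$ lies in $\mathbb Z[\zeta]$ and satisfies $Y\bar Y=N^2$.

Condition 2 places $\sigma$ in the decomposition group of every prime dividing $N$. So $\sigma$ fixes every prime ideal dividing $Y$, and $\sigma(Y)/Y$ is an algebraic integer. All its conjugates have modulus one. By Kronecker's theorem, it is a root of unity $e(\lambda(\xi))$. Its order divides $L$, because $L$ is even.

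Iterating gives $\sigma^t(Y)=Ye(s\lambda(\xi))$, where $1+ms=(1+m)^t$. Since $\sigma$ fixes the entries of $f$, we also have $\sigma^t(Y)=NG((1+ms)\xi)$. By (F), these values of $s$ cover all residues modulo $L$. ∎

### B. The main estimate

We use [11, Theorem 1.1] in the following form.

**(ET)** For all $k\ge1$ and $\varepsilon>0$, there is $\varepsilon'>0$ with the following property. Let $\Phi$ map any finite abelian group to $\mathbb R/\mathbb Z$, and suppose that $\mathbb E_{\eta,h_1,\dots,h_k}\,e(\Delta_{h_1}\cdots\Delta_{h_k}\Phi(\eta))\ge1-\varepsilon'$. Then $\mathbb E\|\Phi-Q\|\le\varepsilon$ for some polynomial $Q$ of degree at most $k-1$.

**Proposition.** *There are absolute constants $A,c>0$ such that the following hold for every perfect array and every admissible $m$.*

*(a) If $N>16Am^3$, then $\rho\ge c$.*

*(b) If $N>8Am^2$, then $\rho_\infty\ge c$.*

*(c) If $m=4p$ for an odd prime $p$ and $N>1024Ap^{5/2}$, then $\rho\ge c/p$.*

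*Proof.* Put $\varepsilon=2^{-100}$. Let $0<\delta\le\varepsilon$ be an absolute constant, to be fixed in Step 2.

**Step 1: Good residue classes.** Define

$$D(\xi)=\sum_{1\le i\le j\le2}\|\Delta_{\mathbf u_i}\Delta_{\mathbf u_j}\phi(\xi)\|,\qquad E(\xi)=\int(|G(\xi+y)|-1)^2w(y)\,dy.$$

Call $\kappa\in\mathbb Z^2$ *good* if the average of $D$ on $\kappa+m\mathbb Z_N^2$ is at most $\delta$. By Lemma 1, there is an absolute $\gamma>0$ such that $E(\xi)\le\gamma$ implies $D(\xi)\le\delta/2$. Since $D\le3/2$ always,

$$D\le\delta/2+3E/(2\gamma).$$

The sums $\sum_{k\in\mathbb Z^2}w(y+k)$ are bounded, so $\mathbb E_\xi E(\xi)=O(\rho)$. By Markov's inequality, the fraction of points that are not good is $O(\rho)$. If $\rho_\infty^2\int w\le\gamma$, every point is good.

**Step 2: The phase is nearly polynomial on a good class.** Fix $\mathbf u\in\{\mathbf u_1,\mathbf u_2\}$. For integers $x,y$, set

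$$s(y)=y+my^2+m^2y^3+m^3y^4+m^4y^5,\qquad T_{x,y}\xi=(1+ms(y))(\xi+mx\mathbf u).$$

As $N\mid m^6$, we have $(1+ms(y))(1-my)\equiv1\pmod N$. In particular, $T_{x,y}$ permutes each coset of $m\mathbb Z_N^2$. Moreover, for $k=0,1,2$,

$$T_{x,y}\xi+k\mathbf u=(1+ms(y))\,z,\qquad z=\xi+k\mathbf u+m(x-ky)\mathbf u.$$

By (4),

$$\phi_k(x,y):=\phi(T_{x,y}\xi+k\mathbf u)=\phi(z)+s(y)\lambda(z).$$

The point $z$ is constant in the direction $(k,1)$, and $s$ has degree $5$. Any six differences in that direction therefore annihilate $\phi_k$.

Now apply $22$ differences with steps $(2h_i,0)$ to $\phi_0$. Split eleven steps as $2h_i(1,1)+(0,-2h_i)$, and the other eleven as $h_i(2,1)+(0,-h_i)$. Expand using

$$\Delta_{a+b}\psi(\cdot)=\Delta_a\psi(\cdot)+\Delta_b\psi(\cdot+a).$$

A term with at least six differences in the direction $(0,1)$ vanishes. Every other term has at least six in each of the directions $(1,1)$ and $(2,1)$. In such a term, we may replace $\phi_0$ by

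$$\phi_0-2\phi_1+\phi_2=(\Delta_{\mathbf u}^2\phi)(T_{x,y}\xi).$$

Evaluate at $(x,y)=(0,0)$. We find that $\Delta_{2mh_1\mathbf u}\cdots\Delta_{2mh_{22}\mathbf u}\phi(\xi)$ is a signed sum of at most $2^{44}$ values $(\Delta^2_{\mathbf u}\phi)(T_{x,y}\xi)$. The points $(x,y)$ that occur do not depend on $\xi$. On a good class, this difference therefore has mean norm at most $2^{44}\delta$.

Put $\mu=2m$ and $\Phi_\kappa(\eta)=\phi(\kappa+\mu\eta)$ for $\eta\in\mathbb Z_N^2$. Given $43$ steps in $\eta$, split each into its horizontal and vertical parts. Each of the $2^{43}$ resulting terms has $22$ steps along one axis. The other $21$ differences cost a factor $2^{21}$, and passing to a class modulo $\mu$ costs at most a factor $4$. For good $\kappa$ and all $h_1,\dots,h_{43}\in\mathbb Z_N^2$, we obtain

$$\mathbb E_\eta\|\Delta_{h_1}\cdots\Delta_{h_{43}}\Phi_\kappa(\eta)\|\le2^{110}\delta.$$

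Fix $\delta$ so small that (ET) applies with $k=43$. For each good $\kappa$, there is then a polynomial $Q_\kappa$ on $\mathbb Z_N^2$, of degree at most $42$, with

$$\mathbb E\|\Phi_\kappa-Q_\kappa\|\le\varepsilon. \tag{5}$$

**Step 3: Approximate relations become exact.** A polynomial $W$ of degree at most $84$ on a finite abelian group is constant if $\mathbb E\|W\|\le8\varepsilon$. Otherwise, at most $83$ differences turn it into a nonconstant affine map $\ell$. Then $\mathbb E\,e(\ell)=0$, which gives the false inequality $1\le2\pi\mathbb E\|\ell\|\le2\pi\cdot2^{83}\cdot8\varepsilon$.

Let $T\ge0$ be an integer. Suppose that all integer points of

$$\mathcal K=\kappa^0+\big([0,T+43]\times[0,43]\ \cup\ [0,43]\times[0,T+43]\big) \tag{6}$$

are good. Consider a second difference of $Q_\kappa$ in $\kappa$, with unit steps inside $\mathcal K$. By (5) and goodness, its mean norm is at most $4\varepsilon+4\delta$. It is therefore constant in $\eta$.

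Modulo constants, $\kappa\mapsto Q_\kappa$ is thus affine on each of the two rectangles. The two affine maps agree on the common square, so they coincide. By Newton's formula, a polynomial from $\mathbb Z^2$ to $\mathbb R/\mathbb Z$ lifts to a real polynomial of the same degree. Hence there are real polynomials $V_0,V_1,V_2$ of degree at most $42$ such that, for $\kappa\in\mathcal K$,

$$Q_\kappa(\eta)=\Psi(\kappa,\eta)+b_\kappa\pmod1,\qquad \Psi=V_0(\eta)+\kappa_1V_1(\eta)+\kappa_2V_2(\eta).$$

Next, put $\xi=\kappa+\mu\eta$ and consider

$$Q_\kappa(\eta+2s\xi)-2Q_\kappa(\eta+s\xi)+Q_\kappa(\eta). \tag{7}$$

This is a polynomial of degree at most $84$ in $(\eta,s)\in\mathbb Z_N^3$. The same expression with $\Phi_\kappa$ vanishes by (4). For each $s$, the map $\eta\mapsto\eta+s\xi=(1+\mu s)\eta+s\kappa$ is a bijection. So (7) has mean norm at most $4\varepsilon$ and is constant. Setting $s=0$ shows that it is zero.

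The real polynomial

$$W(\kappa,\eta,s)=\Psi(\kappa,\eta+2s\xi)-2\Psi(\kappa,\eta+s\xi)+\Psi(\kappa,\eta)$$

therefore takes integer values for $\kappa\in\mathcal K$ and all integer $\eta,s$. Its degree in $\kappa$ is at most $43$, and $\mathcal K$ contains a $44\times44$ square. By Newton's formula, $W$ is integer-valued on all of $\mathbb Z^5$. Its total degree is at most $85$, so $85!\,W$ has integer coefficients.

**Step 4: Solving the relations.** For real polynomials, write $U\sim U'$ if $U-U'$ has integer coefficients after multiplication by an absolute positive integer. This relation is preserved by differentiation, extraction of coefficients, multiplication by integer polynomials, and division by absolute integers. It is also preserved by the change of variables $(\kappa,\eta)\leftrightarrow(\xi,\eta)$, which is invertible over $\mathbb Z$.

Let $\partial_i$ denote differentiation in $\eta_i$ at fixed $\kappa$, and let $H_{ij}=\partial_i\partial_j\Psi$. The coefficient of $s^2$ in $W$ gives

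$$\xi_1^2H_{11}+2\xi_1\xi_2H_{12}+\xi_2^2H_{22}\sim0.$$

In the variables $(\xi,\eta)$, each $H_{ij}$ is affine in $\xi$. Let $-a_1(\eta)$ and $a_2(\eta)$ be the coefficients of $\xi_1$ and $\xi_2$ in $H_{12}$. Comparing the quadratic and cubic monomials in $\xi$ yields

$$H_{11}\sim2\xi_2a_1,\qquad H_{12}\sim\xi_2a_2-\xi_1a_1,\qquad H_{22}\sim-2\xi_1a_2. \tag{8}$$

Since $\partial_i\xi_i=\mu$, the identities $\partial_2H_{11}=\partial_1H_{12}$ and $\partial_1H_{22}=\partial_2H_{12}$ become

$$3\mu a_1+\xi_1\partial_1a_1+\xi_2(2\partial_2a_1-\partial_1a_2)\sim0,$$

$$3\mu a_2+\xi_2\partial_2a_2+\xi_1(2\partial_1a_2-\partial_2a_1)\sim0.$$

Compare coefficients in $\xi$ again. We get $\mu a_i\sim0$ and $\partial_ia_i\sim0$. The two remaining relations give $3\partial_2a_1\sim3\partial_1a_2\sim0$. As the degrees are bounded, it follows that $a_i\sim a_i(0)$ and $\mu a_i(0)\sim0$.

We may therefore replace $a_i$ by $a_i(0)$ in (8), and then replace $\xi$ by $\kappa$. The result is the Hessian of $(\kappa_2\eta_1-\kappa_1\eta_2)(a(0)\cdot\eta)$. The Hessian determines all terms of degree at least two in $\eta$. So there are an absolute positive integer $A$ and a vector $\alpha\in\mathbb Z^2$ such that, for all $\kappa\in\mathcal K$,

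$$Q_\kappa(\eta)=\frac{(\kappa_2\eta_1-\kappa_1\eta_2)(\alpha\cdot\eta)}{A\mu}+\frac{I_\kappa(\eta)}A+\ell_\kappa(\eta)\pmod1. \tag{9}$$

Here $I_\kappa$ has integer coefficients and $\ell_\kappa$ is affine.

**Step 5: Counting Fourier coefficients.** The Hessian of the first numerator in (9) is

$$B_\kappa=\begin{pmatrix}2\kappa_2\alpha_1&\kappa_2\alpha_2-\kappa_1\alpha_1\\ \kappa_2\alpha_2-\kappa_1\alpha_1&-2\kappa_1\alpha_2\end{pmatrix},\qquad\det B_\kappa=-(\alpha\cdot\kappa)^2.$$

Let $\nu_\kappa$ be the size of its image on $\mathbb Z_\mu^2$. If $B_\kappa h\equiv0\pmod\mu$, then (9) shows that $Q_\kappa(\eta+Ah)-Q_\kappa(\eta)$ is constant. These vectors $Ah$ form a subgroup of index $A^2\nu_\kappa$ in $\mathbb Z^2$. Consequently, $e(Q_\kappa)$ has at most $A^2\nu_\kappa$ nonzero Fourier coefficients on $\mathbb Z_N^2$. By Parseval's identity, their magnitudes sum to at most $A\sqrt{\nu_\kappa}$.

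In (1), at most $\mu^2$ indices $x$ share a value of $\mu x$ modulo $N$. Every Fourier coefficient of $e(\Phi_\kappa(\eta))=G(\kappa+\mu\eta)$ thus has magnitude at most $\mu^2/N$. With (5), this gives

$$\tfrac12\le|\mathbb E\,e(\Phi_\kappa-Q_\kappa)|\le A\sqrt{\nu_\kappa}\,\mu^2/N.$$

We have proved that, whenever the set (6) is entirely good,

$$N\le8Am^2\sqrt{\nu_\kappa}\qquad\text{for all }\kappa\in\mathcal K. \tag{10}$$

**Step 6: Conclusion.** The set (6) has $O(T+1)$ points. By Step 1 and a union bound, some translate of it is entirely good if $\rho<c/(T+1)$, for a small absolute $c$.

For (a), take $T=0$. As $\nu_\kappa\le4m^2$, (10) gives $N\le16Am^3$.

For (b), a small $\rho_\infty$ makes every point good. Take $\kappa=\kappa^0=0$. Then $\nu_\kappa=1$, and $N\le8Am^2$.

For (c), take $T=p-1$. Some $\kappa\in\mathcal K$ satisfies $p\mid\alpha\cdot\kappa$. Indeed, if $p\nmid\alpha_i$, such a point lies on the arm in the direction $\mathbf u_i$, and if $p$ divides both coordinates, any point works. Then $B_\kappa$ is singular modulo $p$. Since $\mu=8p$, we have $\nu_\kappa\le64p$, and (10) gives $N\le1024Ap^{5/2}$. ∎

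### C. Proof of Theorems 1 and 2

For Theorem 1, write $N=p^n$ and $R=p^q$. Put $j=\max\{q,\lceil n/6\rceil\}$ and $m=4p^j$. The largest divisor of $mN$ coprime to $p$ is $1$ or $4$, so $m$ is admissible. Take $C>1$.

In (a), we have $n\ge4$, and hence $n-3\lceil n/6\rceil\ge n/7$. Therefore $N/p^{3j}\ge\min\{C,N^{1/7}\}\ge C^{1/7}$. In (b), we have $n\ge3$ and $n-2\lceil n/6\rceil\ge n/7$, so $N/p^{2j}\ge C^{1/7}$. In (c), we have $m=4p$ and $N/p^{5/2}\ge\sqrt C$. For large $C$, the corresponding part of the Proposition applies in each case. ∎

For Theorem 2, we may assume that $2\in\mathcal S$. For each $r\in\mathcal S$, choose $t\ge1$ such that $r^t\equiv1\pmod{\ell^2}$ for all other $\ell\in\mathcal S$. Let $d_r$ be the largest divisor of $r^t-1$ composed of primes in $\mathcal S$. Write $N=\prod r^{n_r}$, and set

$$m=R\prod_{r\in\mathcal S}d_r\,r^{2+\lceil n_r/6\rceil}.$$

Condition 1 of admissibility is clear. Condition 2 follows from (F), applied with $d=d_r$ and $1+du=r^t$. Also, $m\le C'_{\mathcal S}RN^{1/6}$ for a constant depending only on $\mathcal S$. Thus $N>16Am^3$ once $N\ge C_{\mathcal S}R^6$, and part (a) of the Proposition applies.

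For $R=2$ and $\mathcal S=\{2,3\}$, only finitely many arrays remain. Each has $\rho>0$, because its aperiodic autocorrelation at lag $(N-1,N-1)$ is nonzero. The merit factor bound follows from (2). ∎

### D. Proof of Theorem 3

**The spectrum on the grid.** Let $\xi=\kappa+p\eta$, with $\kappa\in\mathcal I_p^2$ and $\eta\in\mathbb Z_{p^2}^2$. In (1), write $x=\kappa'+pY+p^2Z$, with $\kappa',Y,Z\in\mathcal I_p^2$. The sum over $Z$ vanishes unless $\kappa'=\kappa$. Let $\tau\in\mathcal I_p$ be the residue of $\kappa\cdot Y$. Then

$$G(\xi)=\frac{e(-\kappa\cdot\xi/p^3)}p\sum_{Y}e\!\left(-\frac\tau{p^2}+\frac{\Gamma_\kappa(Y)-Y\cdot\eta}p\right).$$

If $\kappa_2=0$, the sum over $Y_2$ forces $Y_1\equiv\eta_2$, so $|G(\xi)|=1$.

If $\kappa_2\ne0$, use $(Y_1,\tau)$ as coordinates. Modulo $p$,

$$\Gamma_\kappa(Y)-Y\cdot\eta=Y_1\big(\tau\kappa_2^{-2}-\eta_1+\kappa_1\kappa_2^{-1}\eta_2\big)-\tau\kappa_2^{-1}\eta_2.$$

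The sum over $Y_1$ forces $\tau\equiv\kappa_2(\kappa_2\eta_1-\kappa_1\eta_2)$. Therefore

$$G(\xi)=e\!\left(-\kappa\cdot\theta(\eta)-\frac{|\kappa|^2}{p^3}-\frac\tau{p^2}\right),\qquad
\theta(\eta)=\frac{\big(\eta_1-p\eta_2^2,\ \eta_2+p\eta_1\eta_2\big)}{p^2}. \tag{11}$$

This proves perfection.

A circulant shift by $r\in\mathbb Z_N^2$ multiplies (11) by $e(-r\cdot\xi/N)$. From now on, $G$ denotes the pattern of the shifted array. We add $r/N$ to $\theta$ and reduce it to $[0,1)^2$. Call a function

$$g(\kappa+p\eta)=b(\eta)\,e(-\kappa\cdot\theta(\eta)),\qquad|b(\eta)|=1,$$

a *block wave*. The last two phase terms in (11) total at most $3/p$, and the points with $\kappa_2=0$ have density $1/p$. So $G$ is within $O(p^{-1/2})$ of a block wave in the root-mean-square norm $\|\cdot\|_2$ on the grid.

For uniform $\eta$, each $\theta_i(\eta)$ is uniform on a translate of $p^{-2}\mathbb Z/\mathbb Z$. Comparison with an integral gives

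$$\mathbb E\min\{U,\|\theta_i\|^{-1}\}^2\le6U\qquad(0<U\le p^2). \tag{12}$$

**Interpolation.** Let $K(y)=N^{-1}\sum_{x\in\mathcal I_N}e(-xy/N)$. For $t\in[0,1)$, define

$$S_{i,t}\,g(\xi)=\sum_{k\in\mathbb Z_N}K(k+t)\,g(\xi-k\mathbf u_i).$$

Orthogonality of characters gives

$$\sum_kK(k+t)e(k\vartheta)=e(-t\vartheta)\qquad\text{for }\vartheta\in\mathcal I_N/N. \tag{13}$$

Hence $S_{i,t}$ is unitary, and $G(\xi+(t_1,t_2))=S_{2,t_2}S_{1,t_1}G(\xi)$.

Let $|k|$ denote cyclic distance from zero. The formula $K(k+t)=\frac{1-e(-t)}{N(1-e(-(k+t)/N))}$ shows that $K(k+t)=O((1+|k|)^{-1})$, with consecutive differences $O((1+|k|)^{-2})$. Let $J$ be a cyclic interval on which $|k|\ge d\ge1$. The triangle inequality and summation by parts give

$$\sum_{k\in J}K(k+t)e(k\vartheta)=O\!\left(\min\Big\{\log p,\ \frac{|J|}d,\ \frac1{d\|\vartheta\|}\Big\}\right). \tag{14}$$

For a block wave $g$, (13) gives

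$$S_{i,t}g(\xi)-e(-t\theta_i(\eta))g(\xi)=\sum_kK(k+t)\big[g(\xi-k\mathbf u_i)-e(k\theta_i(\eta))g(\xi)\big].$$

The bracket vanishes when $\xi-k\mathbf u_i$ is in the same block as $\xi$. All other $k$ satisfy $|k|\ge d:=\min\{\kappa_i+1,p-\kappa_i\}$. Apply (14) to the first term on each other block, and to the second term on all remaining $k$ together. With $\vartheta_j=\|\theta_i(\eta+j\mathbf u_i)\|$, the difference is at most a constant times

$$\sum_{|j|\le1}\frac{\min\{d\log p,\vartheta_j^{-1}\}}d+\sum_{2\le|j|\le p^2/2}\frac{\min\{p,\vartheta_j^{-1}\}}{|j|\,p}.$$

By (12), each term of the first sum has mean square $O(d^{-1}\log p)$ over $\eta$. Averaging over $\kappa_i$ gives $O(p^{-1}\log^2p)$. The $j$th term of the second sum has norm $O(|j|^{-1}p^{-1/2})$. By Minkowski's inequality,

$$\|S_{i,t}g-e(-t\theta_i)g\|_2=O(p^{-1/2}\log p).$$

The function $e(-t\theta_i)g$ is again a block wave, so we can apply this estimate to both coordinates in turn. By unitarity, $G(\cdot+(t_1,t_2))$ is within $O(p^{-1/2}\log p)$ of a unimodular function, uniformly in $t_1,t_2$. Squaring and integrating proves the bound on $\rho$.

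Finally, $\sum_k|K(k+t)|=O(\log p)$ gives $\sup|G|=O(\log^2p)$. The merit factor bound follows from (2). ∎

### E. Proof of Theorem 4

The pattern of $\mathbf P$ has $\rho_\infty\to0$, so $Z_{\min},Z_{\max}\to1$. Let $G_r$ be the pattern of a circulant shift. On the grid, $G_r(\xi)=e(-r\cdot\xi/N)G(\xi)$. By Lemma 1, on each grid window of fixed size, $G_r$ is within $o(1)$ of a unimodular plane wave. This holds uniformly in $r$ and in the position of the window.

Fix $\varepsilon>0$. For $t\in[0,1)^2$, let $\psi_t(\theta)=\sum_kb_ke(-k\cdot\theta)$ be a Fejér mean of the function $e(-t\cdot\theta)$ on $[0,1)^2$. Then $|\psi_t|\le1$. These means converge uniformly in $t$ and $\theta$ away from the boundary of the square. We can thus fix a degree, independent of $t$, for which the root-mean-square error on $\mathcal I_N^2/N$ is at most $\varepsilon$ for all large $N$.

Put $H(\xi)=\sum_kb_kG_r(\xi+k)$. As the entries of the array have constant modulus, Parseval's identity gives $\|G_r(\cdot+t)-H\|_2\le\varepsilon$. The plane wave approximation and $|\psi_t|\le1$ give $|H|\le1+o(1)$. Hence the positive part of $|G_r|-1$ has root-mean-square value at most $\varepsilon+o(1)$ over the beamspace. Since $\mathbb E|G_r|^2=1$, Cauchy-Schwarz yields

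$$\rho=2\,\mathbb E\big[|G_r|(|G_r|-1)\big]\le2\varepsilon+o(1),$$

uniformly in $r$. As $\varepsilon$ is arbitrary, the theorem follows. ∎
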